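\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{When is a stopping rule for importance sampling valid?\\ A converse to the Chow--Robbins theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling can be stopped once its estimated effective sample size crosses a threshold. The guarantee for this rule assumes a finite variance, which importance sampling often lacks. For a scalar function of interest, we give a necessary and sufficient condition for the interval reported at termination to have its nominal asymptotic coverage at every level. The condition is an explicit integral test. It also characterizes the validity of the Chow--Robbins rule among all distributions with a finite mean. Whenever the test fails, the rule undercovers at some level. For nonnegative summands, the test holds exactly in the domain of attraction of the normal law. In general it holds on a strictly larger class, which contains distributions attracted to the Cauchy law. Thus the Gin\'e--G\"otze--Mason characterization for Student's statistic does not survive sequential stopping. The proof rests on an exact duality between the termination time and a Brownian hitting time.
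\end{abstract}

\section{Introduction}

Monte Carlo methods approximate an integral
\[
\mu_h := \int h(x)\,\pi(dx)
\]
by an average of simulated values. Importance sampling (IS) takes independent draws $X_1,X_2,\dots$ from a proposal $q$ and corrects them with weights $w_i=\pi(X_i)/q(X_i)$. The number of draws needed for a given precision is rarely known beforehand, so it is natural to let the output decide when to stop.

\citet{ave} stop when an estimated effective sample size (ESS) is large enough, and show that the confidence region at termination has the right coverage as the tolerance tends to zero. Their rule descends from those of \citet{cr}, \citet{gw} and \citet{vfj}; see \citet{wk} for a survey. For independent sampling, these results assume a finite variance. This is a real restriction in IS, where a proposal with light tails easily produces an infinite variance \citep{psis} and the empirical variance can be badly misleading \citep{cd}. Remark~3 of \citet{ave} raises this possibility. The rule still terminates in that case and still reports an interval. For which problems is that interval correct?

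For a deterministic sample size the answer is classical. \citet{ggm}, after \citet{gm} in the symmetric case, proved that Student's statistic is asymptotically standard normal exactly when the summands are centered and in the domain of attraction of the normal law (DAN). \citet{cg} found all possible limits, and \citet{gg} and \citet{wz} study the multivariate problem. These results do not apply at termination, because the rule selects a moment at which the empirical variance is small. The closest sequential work is by \citet{bgy}. Under a functional limit theorem, such as attraction to a stable law of index in $(1,2)$, they identify the limit at termination and estimate its quantiles by subsampling. We know of no earlier necessary and sufficient condition for the rules with normal quantiles.

We give one in Theorem~\ref{th:main}, with no assumption of symmetry, regular variation or convergence of the partial sums. Its main ingredient, Theorem~\ref{th:mom}, is that every limit law of the stopped statistic has second moment at least one. Theorem~\ref{th:class} solves the test in the cases most relevant to IS, and shows that stopping can make an interval valid that is invalid at deterministic sample sizes. Three examples follow, and all proofs are in the Appendix.

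\section{Importance Sampling and Stopping Rules}

Let $h$ be real valued and $\pi$-integrable, let $\pi\ll q$, and write $h_i=h(X_i)$. The unnormalized (UIS) and self-normalized (SNIS) estimators are
\[
\widehat\mu_h=\frac1n\sum_{i=1}^n w_ih_i,\qquad \widetilde\mu_h=\sum_{i=1}^n\bar w_ih_i,\qquad\text{where } \bar w_i=\frac{w_i}{\sum_{j\le n} w_j}.
\]
We write $\mu_h^*$ for either. Its error is driven by the centered variables
\[
Y_i=w_ih_i-\mu_h\quad\text{(UIS)},\qquad Y_i=w_i(h_i-\mu_h)\quad\text{(SNIS)}.
\]
Let $Y$ have their common law, and assume $\Pb(Y=0)<1$. Put $S_n=\sum_{i\le n}Y_i$ and $V_n=\sum_{i\le n}Y_i^2$. The estimators of $\Sigma=\Var_\pi(h)$ and $\Omega=\E Y^2\le\infty$ are
\begin{align*}
\widehat\Sigma&=\frac1n\sum_i w_i(h_i-\widehat\mu_h)^2, & \widehat\Omega&=\frac1n\sum_i(w_ih_i-\widehat\mu_h)^2 &&\text{(UIS)},\\
\widehat\Sigma&=\sum_i\bar w_i(h_i-\widetilde\mu_h)^2, & \widehat\Omega&=n\sum_i\bar w_i^2(h_i-\widetilde\mu_h)^2 &&\text{(SNIS)}.
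\end{align*}
The estimated ESS is $n\widehat\Sigma/\widehat\Omega$, and the studentized error is $t_n=(\mu_h^*-\mu_h)/(\widehat\Omega/n)^{1/2}$.

Let $z$ be the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$, and fix a minimum sample size $n^*\ge1$. The \emph{ESS rule} of \citet{ave} is
\begin{equation}\label{eq:ess}
T=\inf\{n\ge n^*: 2z(\widehat\Omega/n)^{1/2}+n^{-1}\le\epsilon\widehat\Sigma^{1/2}\},\qquad C_\alpha=\mu_h^*\pm z(\widehat\Omega/T)^{1/2}.
\end{equation}
Apart from the term $n^{-1}$, it waits until the ESS reaches $4z^2/\epsilon^2$. The \emph{Chow--Robbins rule}, applied to the UIS summands, is
\begin{equation}\label{eq:cr}
T=\inf\{n\ge n^*: z^2(\widehat\Omega+n^{-1})\le\epsilon^2n\},\qquad C_\alpha=\widehat\mu_h\pm\epsilon .
\end{equation}
With $q=\pi$ this is the classical fixed-width interval for the mean of an arbitrary distribution. For \eqref{eq:cr} we assume nothing further. For \eqref{eq:ess} we use the following assumption, which serves only to control $\widehat\Sigma$ and the self-normalization.

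\begin{assumption}\label{as}
$\Sigma>0$ and $\E_q[\{w(1+h^2)\}^{1+\delta}]<\infty$ for some $\delta>0$. For SNIS, at least one of the following also holds:
\begin{enumerate}[(i)]
\item $\E_q[w^2;|h-\mu_h|\le c]<\infty$ for some $c>0$;
\item $\E|Y|^s<\infty$ for all $0<s<2$;
\item $\log\Pb(|Y|>y)/\log y\to-a$ for some $a\in(1,2)$.
\end{enumerate}
\end{assumption}

We call a rule \emph{valid} if $\Pb(\mu_h\in C_\alpha)\to1-\alpha$ as $\epsilon\to0$, for every $\alpha\in(0,1)$. Recall that $Y\in\mathrm{DAN}$ means that $\E[Y^2;|Y|\le y]$ is slowly varying.

\section{When ESS Can Be Used to Stop Simulation}

For $x>0$ define
\[
\phi(x)=\E\big[1-e^{-xY^2}\big],\qquad b_k(x)=\E\big[Y^ke^{-xY^2}\big],\qquad D_\epsilon(x)=\frac{\phi(x)}{\epsilon\sqrt x},
\]
and
\[
r_\epsilon(x)=\frac{1+D_\epsilon(x)}{x}\,e^{-D_\epsilon(x)^2/4},\qquad H_\epsilon(x)=\int_x^1r_\epsilon,\qquad
\beta_\epsilon(x)=\frac{|b_1(x)|}{\epsilon}+\frac{x^{3/2}b_4(x)}{\epsilon\{1+D_\epsilon(x)\}^3}.
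\]
Since $\E|Y|<\infty$, we have $D_\epsilon(0+)=0$. Hence $r_\epsilon e^{-H_\epsilon}$ is a probability density on $(0,1)$.

\begin{theorem}\label{th:main}
For the rule \eqref{eq:cr}, and for the rule \eqref{eq:ess} under Assumption~\ref{as}, the following are equivalent as $\epsilon\to0$.
\begin{enumerate}[(a)]
\item $\liminf\Pb(\mu_h\in C_\alpha)\ge1-\alpha$ for every $\alpha$.
\item The rule is valid.
\item $t_T\dto\mathcal N(0,1)$ for every $\alpha$.
\item $\displaystyle I(\epsilon):=\int_0^1\min\{1,\beta_\epsilon(x)\}\,r_\epsilon(x)\,e^{-H_\epsilon(x)}\,dx\to0$.
\end{enumerate}
\end{theorem}

The test has the following meaning. We show that the stopped sample is a mixture of size-biased stopped samples from the tilted laws $e^{-xy^2}\Pb(Y\in dy)$, which suppress draws larger than $x^{-1/2}$. The mixing law has the same asymptotically negligible sets as $r_\epsilon e^{-H_\epsilon}$. The first term of $\beta_\epsilon$ is the bias of the tilted law in units of the tolerance. The second measures how much of the empirical variance comes from single draws. A valid rule cannot offset one of these defects against the other, and the next result is the reason.

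\begin{theorem}\label{th:mom}
In the setting of Theorem~\ref{th:main}, suppose that $t_T\dto Z_\infty$ along some sequence $\epsilon\to0$. Then $\E Z_\infty^2\ge1$. If equality holds, then along the same sequence
\[
\E Z_\infty^4=3-2\lim\E\kappa_T,\qquad\text{where }\kappa_n=V_n^{-2}\sum_{i\le n}Y_i^4 .
\]
\end{theorem}

The use of the second and fourth moments follows \citet{ggm}. At a fixed $n$, the off-diagonal part of $\E(S_n^2/V_n)$ is a nonnegative integral of $b_1^2$, by independence. Stopping destroys this factorization. We replace it by observing the termination time in Brownian noise until its posterior is exactly a tilted law. Observation in Brownian noise is the stochastic localization of \citet{eldan}, in the form given by \citet{em}. The resulting mixture is akin to the method of images \citep{lerche}, and $r_\epsilon$ is modelled on the integrand of the Kolmogorov--Erd\H{o}s test \citep{erdos}.

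To solve the test, put $\theta(x)=1-x\phi'(x)/\phi(x)$. If $\Pb(|Y|>y)$ is regularly varying with index $-a$, where $1\le a<2$, then $\theta(x)\to1-a/2$ as $x\to0$, by Karamata's theorems \citep{bgt}. Say that $Y$ is \emph{unbalanced} if, possibly after a change of sign,
\[
\Pb(Y<-y)\le\gamma\,\Pb(Y>y)+\Pb(Y_0>y)\qquad\text{for all }y>0,
\]
for some $\gamma\in[0,1)$ and some $Y_0\ge0$ with $\E Y_0^2<\infty$. This includes every $Y$ that is bounded on one side.

\begin{theorem}\label{th:class}
\begin{enumerate}[(i)]
\item If $Y\in\mathrm{DAN}$, then $I(\epsilon)\to0$.
\item Suppose that $Y$ is unbalanced or that $\limsup_{x\to0}\theta(x)<1/2$. Then $I(\epsilon)\to0$ only if $Y\in\mathrm{DAN}$.
\item Let $Y$ be symmetric with a finite mean. Suppose that $\Pb(|Y|>y)$ is regularly varying with index $-1$, or that $\Pb(|Y|=y_k)\propto k!/y_k^2$ for $y_k=2^{k^2}$, $k\ge1$. Then $I(\epsilon)\to0$, although $Y\notin\mathrm{DAN}$.
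\end{enumerate}
\end{theorem}

Part (i) is to be expected from the invariance principle of \citet{csw}. Together, the three parts show that for a symmetric regularly varying tail with index $-a$ and finite mean, the Chow--Robbins rule is valid exactly when $a\ge2$ or $a=1$.

\section{Examples}

\subsection{Normal Target}
Let $\pi=\mathcal N(0,1)$, $q=\mathcal N(0,\upsilon)$ and $h(x)=x$. Then $\Omega<\infty$ exactly when $\upsilon>1/2$. For $\upsilon<1$, the variable $|Y|$ is proportional to $|X|\exp\{(1/\upsilon-1)X^2/2\}$, and its tail is regularly varying with index $-1/(1-\upsilon)$. Assumption~\ref{as} holds for every $\upsilon>0$. So for both estimators, the ESS rule is valid if and only if $\upsilon\ge1/2$. At $\upsilon=1/2$ the ratio $\mathrm{ESS}/n$ tends to zero, so its decay does not show that the rule has failed.

\subsection{Nonnegative Integrands and Probabilities}
For UIS with $h\ge0$, as in rare-event simulation, we have $Y\ge-\mu_h$. The rules of Theorem~\ref{th:main} are then valid if and only if $wh\in\mathrm{DAN}$.

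For SNIS, suppose that $\E_qw^{1+\delta}<\infty$ for some $\delta>0$. Then \emph{the ESS rule is valid for every probability $\pi(\mathcal A)\in(0,1)$ if and only if $w\in\mathrm{DAN}$.} Indeed, for $h=1_{\mathcal A}$, Assumption~\ref{as}(i) holds and $|Y|$ lies between two positive multiples of $w$. Hence $Y\in\mathrm{DAN}$ if and only if $w\in\mathrm{DAN}$. If $w\notin\mathrm{DAN}$, the choice $\mathcal A=\{w\le C\}$ with $C$ large makes $Y$ bounded above, and Theorem~\ref{th:class}(ii) applies. By \citet{obrien}, the condition is equivalent to $\max_iw_i^2/\sum_iw_i^2\pto0$.

\subsection{Validity Outside the Normal Domain}
Let $q$ be the law on the points $\pm y_k$ in Theorem~\ref{th:class}(iii), and let $\pi(x)\propto|x|q(x)$. For $h(x)=\mathrm{sign}(x)$, the variable $Y$ is a multiple of $X$. The ESS rule for SNIS is valid, although $t_n$ is not asymptotically standard normal along deterministic $n$. With the same weights and $h(x)=1\{|x|=y_1\}$, the variable $Y$ is bounded above, and the rule undercovers at some level. Validity therefore cannot be decided from the weights alone.

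\section{Discussion}

For scalar $h$, Theorem~\ref{th:main} determines when normal quantiles can be used at termination. When the test fails, the interval needs a different calibration, such as that of \citet{bgy} for stable tails.

Two questions remain open. We characterize validity at all levels together, and do not decide when coverage at one given level is correct. We also do not treat the determinant rule for vector-valued $h$. Our duality uses the fact that at termination the sum of squares is a function of the sample size, whereas that rule fixes only the determinant of the corresponding matrix.

\appendix
\section{Appendix}

The letters $c,C$ denote positive constants that do not depend on $\epsilon$. We usually drop the subscript $\epsilon$.

\subsection{Reduction to a Poisson Rule}

Put $\widehat V_n=V_n-S_n^2/n$. Almost surely $S_n=o(n)$, $V_n=o(n^2)$ and $\liminf V_n/n>0$. In particular $\widehat V_n\sim V_n$.

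\begin{lemma}\label{le:form}
After $\epsilon$ is multiplied by a constant, each rule has the form $T=\inf\{n\ge n^*:\rho_n\le\epsilon\}$, where $\rho_n\in(0,\infty]$ and $\rho_n=\{1+O(n^{-c})\}\widehat V_n^{1/2}/n$ almost surely. Almost surely as $\epsilon\to0$,
\[
T\to\infty,\qquad V_T\sim\epsilon^2T^2,\qquad t_T=\{1+o(1)\}S_T/(\epsilon T),
\]
and $\mu_h\in C_\alpha$ if and only if $|t_T|\le z\{1+o(1)\}$.
\end{lemma}

\begin{proof}
For \eqref{eq:cr} take $\rho_n=(\widehat V_n+1)^{1/2}/n$. For \eqref{eq:ess} take
\[
\rho_n=(\Sigma/\widehat\Sigma)^{1/2}\{(\widehat\Omega/n)^{1/2}+1/(2zn)\},
\]
or $\infty$ if this is undefined. By the Marcinkiewicz--Zygmund law, the averages of $w$, $wh$ and $wh^2$ converge at rate $O(n^{-c})$, and $\|w\|_n:=(\sum_{i\le n} w_i^2)^{1/2}=O(n^{1-c})$. This settles UIS, where $n\widehat\Omega=\widehat V_n$.

For SNIS, $(\widehat\Omega/n)^{1/2}\sum w_i$ differs from $V_n^{1/2}$ by at most $|\widetilde\mu_h-\mu_h|\,\|w\|_n$. Under Assumption~\ref{as}(i), $\|w\|_n^2=O(V_n)$. Under (ii), with $a=2$, and under (iii), we have $|S_n|\le n^{1/a+o(1)}$ and $V_n^{1/2}\ge n^{1/a-o(1)}$. For (iii), the lower bound follows from Borel--Cantelli applied to $\max_{i\le n}|Y_i|$. In each case the difference is $O(n^{-c})V_n^{1/2}$. Also $\widehat V_n/V_n=1+O(n^{-c})$.

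Since $0<\rho_n\to0$, the time $T$ is finite and tends to infinity. The remaining claims follow from $\rho_T\le\epsilon<\rho_{T-1}$ and $V_{T-1}\le V_T$.
\end{proof}

From now on $\epsilon$ is the rescaled tolerance. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit Poisson process, and let $Y_i$ arrive at time $\epsilon\Gamma_i$. Let $P_k(u)$ be the sum of $Y_i^k$ over the arrivals up to time $u$. Define
\[
\tau=\inf\{u\ge0:1+P_2(u)\le u^2\},\qquad Z=P_1(\tau)/\tau,\qquad p_k=P_k(\tau)/\tau^k .
\]
The process $u^2-P_2(u)$ has no upward jumps, so
\begin{equation}\label{eq:exact}
\tau^2=1+P_2(\tau).
\end{equation}
If $T^\circ$ is the number of arrivals up to $\tau$, then $\tau\sim\epsilon T^\circ\to\infty$ almost surely.

\begin{lemma}\label{le:transfer}
\begin{enumerate}[(i)]
\item For all $K,\delta>0$, $\ \Pb(|t_T|\le K,\ |t_T-Z|+|\kappa_T-p_4|>\delta)\to0$.
\item If $Z=O_P(1)$ as $\epsilon\to0$, then $t_T-Z\pto0$.
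\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta_n=(\log n)^{-3}$ and $n_0=\lceil c\epsilon^{-2}\rceil$, with $c$ so small that $\min(T,T^\circ)\ge n_0$ eventually. Define
\[
N=\inf\{n\ge n_0:V_n\le(1+\eta_n)\epsilon^2n^2\},\qquad N'=\inf\{n\ge n_0:V_n\le(1-\eta_n)\epsilon^2n^2\}.
\]
Since $\Gamma_n=n+O(n^{2/3})$, eventually $N\le T^\circ\le N'$. By Lemma~\ref{le:form}, eventually $T\le N'$, and also $T\ge N$ on the event
\[
\mathcal E=\{S_T^2/(TV_T)\le\eta_T/2\}.
\]
We claim that
\begin{equation}\label{eq:close}
N'/N\pto1,\qquad\max_{N\le n\le N'}|S_n-S_N|=o_P(\epsilon N+|S_N|).
\end{equation}

For $n\ge n_0$ write $d=\epsilon n$, $L=\log n$, $y=d/L$ and $\bar m_y=\E[Y;|Y|\le y]$. Call $n$ \emph{good} if $n\E(Y^2\wedge y^2)\le3d^2/2$. If $n$ is not good, Chernoff's bound gives $\Pb(V_n\le5d^2/4)\le e^{-L^2/48}$. If $n$ is good, Bernstein's inequality gives
\[
\Pb\Big(\Big|\sum_{i\le n}Y_i1\{|Y_i|\le y\}-n\bar m_y\Big|>dL\Big)\le2e^{-L^2/5}.
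\]
Both bounds are summable in $n$. Hence, with probability tending to one, $n=N$ is good and
\begin{equation}\label{eq:drift}
n|\bar m_y|\le|S_n|+dL+V_n/y\le|S_n|+3dL.
\end{equation}

Condition on the sample up to such an $N=n$, and let $k=\lfloor nL^{-5/2}\rfloor$. The next $k$ draws all satisfy $|Y_i|\le y$, except with probability $O(L^{-1/2})$. The walk
\[
j\mapsto\sum_{i\le j}\big(\tfrac74\epsilon^2n-Y_{n+i}^2\wedge y^2\big)
\]
has drift at least $\epsilon^2n/4$ and steps at most $2\epsilon^2n$. By Wald's identity, its passage time $J$ above $3\eta_nd^2$ has mean at most $12\eta_nn+8$. So $J\le k$ except with probability $O(L^{-1/2})$. Outside these two exceptional events,
\[
V_{n+J}\le(1-2\eta_n)d^2+\tfrac74\epsilon^2nJ\le(1-\eta_{n+J})\epsilon^2(n+J)^2,
\]
so $N'\le n+k$. Kolmogorov's inequality gives $\max_{j\le k}|S_{n+j}-S_n-j\bar m_y|=o_P(d)$. With \eqref{eq:drift}, this proves \eqref{eq:close}.

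Thus on $\mathcal E$ we have $t_T-Z=o_P(1+|t_T|\wedge|Z|)$. On $\mathcal E$ we also have $V_T/V_{T^\circ}\to1$, which gives $\kappa_T-p_4=o_P(1)$. Eventually $|t_T|\le K$ implies $\mathcal E$, and (i) follows.

For (ii) we show that $\Pb(\mathcal E)\to1$. If $T>\epsilon^{-4}$, then $S_T^2/(TV_T)=o(1/(\epsilon^2T))=o(T^{-1/2})$, which suffices. Otherwise take $y=\epsilon^{-1/2}$, so that $\Pb(|Y|>y)\le C\epsilon^{1/2}$. Apply the maximal inequalities for reverse martingales to the averages of $Y_i1\{|Y_i|\le y\}$ and of $1\{|Y_i|>y\}$. With Cauchy--Schwarz they give
\[
S_n/n=\bar m_y+O_P(\epsilon^{1/4})(V_n/n)^{1/2}\qquad\text{uniformly in }n\ge c\epsilon^{-2}.
\]
Let $T_1$ be $T^\circ$ at tolerance $2\epsilon$. Eventually $T_1\le T$ and $V_{T_1}/T_1\le5V_T/T$. By hypothesis $S_{T_1}/T_1=O_P(\epsilon)$. Using the last display at $T_1$ and at $T$ yields $S_T^2/(TV_T)=O_P(\epsilon^{1/2})$. This is $o_P(\eta_T)$ on $\{T\le\epsilon^{-4}\}$.
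\end{proof}

\subsection{A Duality for the Termination Time}

Put $\Phi=\phi/\epsilon$ and $a_k=b_k/\epsilon$. For $x>0$, let $\Pb_x$ be the law under which the arrivals have intensity $\epsilon^{-1}e^{-xy^2}\Pb(Y\in dy)\,du$. Under $\Pb_x$ the jumps have all moments. So does $\tau$, since $\{\tau>u\}\subset\{P_2(u)>u^2-1\}$. This justifies every use of optional stopping below. By \eqref{eq:exact}, the likelihood ratio of the path up to $\tau$ is
\begin{equation}\label{eq:lr}
d\Pb_x/d\Pb=\exp\{\tau\Phi(x)-x\tau^2+x\}.
\end{equation}

Let $W$ be an independent standard Brownian motion, and set $B_s=\sqrt2W_s+2\tau s$. For $l>0$ define
\[
\sigma_l=\inf\{s:B_s\ge\Phi(l+s)\},\qquad\Lambda_l=l+\sigma_l,\qquad m_l=a_1(\Lambda_l).
\]
Let $\mathcal G_l$ be generated by $B$ up to time $\sigma_l$. Since $\Phi$ is increasing, so are $\sigma_l$ and $\mathcal G_l$. Let $\Pb^0$ be the law under which $B=\sqrt2W$. Since $\Phi$ is bounded, $\sigma_l$ is finite under both $\Pb$ and $\Pb^0$.

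\begin{lemma}\label{le:dual}
Let $G\ge0$ be $\mathcal G_l$-measurable, and let $F(x)\ge0$ be a measurable function of $x$ and of the path up to $\tau$. Then
\[
\E\big[e^{-l\tau^2}GF(\Lambda_l)\big]=\E^0\big[G\,e^{-\Lambda_l}\,\{\E_xF(x)\}_{x=\Lambda_l}\big].
\]
\end{lemma}

\begin{proof}
Given the path, Girsanov's theorem shows that the law of $B$ on $\mathcal G_l$ has density $\exp(\tau B_{\sigma_l}-\tau^2\sigma_l)$ with respect to $\Pb^0$. Multiplied by $e^{-l\tau^2}$, this equals $\exp\{\tau\Phi(\Lambda_l)-\Lambda_l\tau^2\}$. Now integrate over the path first, and use \eqref{eq:lr}.
\end{proof}

Let $\zeta$ be an independent standard exponential variable, and put
\[
\lambda=\zeta/\tau^2,\qquad\Lambda=\Lambda_\lambda,\qquad m=m_\lambda,\qquad\xi=Z-m .
\]
Given the path, $\lambda$ has density $\tau^2e^{-l\tau^2}$. Therefore
\begin{equation}\label{eq:mix}
\E\big[\tau^{-2}F(\lambda,\Lambda)\big]=\int_0^\infty\E^0\big[e^{-\Lambda_l}\{\E_xF(l,x)\}_{x=\Lambda_l}\big]\,dl .
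\end{equation}
Identities and inequalities between $\Pb_x$-expectations thus pass to the left side of \eqref{eq:mix}. We apply this to the $\Pb_x$-martingale $M(u)=P_1(u)-a_1(x)u$. Its quadratic variation is $P_2$, and $M(\tau)=\tau\xi$ at $x=\Lambda$.

\begin{lemma}\label{le:bounds}
\begin{enumerate}[(i)]
\item For $k=2,3,4$ we have $\lambda^{(k-1)/2}|a_k(\Lambda)|\le CU$. Here $U=2\sqrt\zeta+R$, where $R$ is independent of $\zeta$ and $\Pb(R>s)=e^{-s^2}$.
\item The ratio of $1+D(\Lambda)$ to $(\Lambda/\lambda)^{1/2}$ and its reciprocal are $O_P(1)$.
\item $\E\xi^2\to1$. For each integer $k\ge1$, the variables $|\xi|^k\zeta^{k/2-1}$ are uniformly integrable in $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition,
\begin{equation}\label{eq:hit}
\Phi(\Lambda)=\sqrt2W_{\Lambda-\lambda}+2\tau(\Lambda-\lambda).
\end{equation}
Hence $\sqrt\lambda\,\Phi(\Lambda)/\Lambda\le U$ with $R=\sup_s\sqrt{2\lambda}\,W_s/(\lambda+s)$. By Brownian scaling, $R$ has the stated law given $(\tau,\zeta)$. Since $|a_k(x)|\le Cx^{-k/2}\Phi(x)$ and $\lambda\le\Lambda$, (i) follows.

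Put $\varrho=(\Lambda/\lambda)^{1/2}\ge1$. Scaling also gives $|W_{\Lambda-\lambda}|=O_P(\lambda^{1/2}\varrho^{4/3})$. Then \eqref{eq:hit} yields $D(\Lambda)=2\sqrt\zeta\,\varrho+O_P(\varrho^{1/3})$, which implies (ii).

Since $\E_xM(\tau)^2=\E_x\tau^2-1$, \eqref{eq:mix} gives $\E\xi^2=1-\E\tau^{-2}\to1$. For $k\ge2$, the Burkholder--Davis--Gundy inequality gives $\E_x|M(\tau)|^k\le C_k\E_x\tau^k$. Multiplying by $l^{k/2-1}$ and using \eqref{eq:mix},
\begin{equation}\label{eq:bdg}
\sup_\epsilon\E\big[|\xi|^k\zeta^{k/2-1}\big]<\infty .
\end{equation}
With $u=(\delta/l)^{1/2}$, we also have
\[
\E_x[M(\tau)^2;\tau\le u]\le\E_xM(\tau\wedge u)^2=a_2(x)\E_x(\tau\wedge u).
\]
By \eqref{eq:mix} and (i),
\begin{equation}\label{eq:small}
\E[\xi^2;\zeta\le\delta]\le C\,\E\big[U\zeta^{-1/2}\min\{1,(\delta/\zeta)^{1/2}\}\big]\le C\delta^{1/4}.
\end{equation}
On $\{\zeta>\delta\}$, the variables in (iii) are bounded in $L^2$ by \eqref{eq:bdg} with exponent $2k$. On $\{\zeta\le\delta\}$, their means are $O(\delta^{1/8})$. For $k\ge2$ this follows from Cauchy--Schwarz, \eqref{eq:small}, and \eqref{eq:bdg} with exponent $2k-2$. For $k=1$, apply Cauchy--Schwarz and \eqref{eq:small} on each event $\{2^{-j-1}\delta<\zeta\le2^{-j}\delta\}$, and sum over $j\ge0$.
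\end{proof}

\subsection{Moments at Termination and Proof of Theorem~\ref{th:mom}}

Theorem~\ref{th:mom} follows from Lemma~\ref{le:transfer}(i) and the next lemma.

\begin{lemma}\label{le:mom}
Suppose that $Z\dto Z_\infty$ along a sequence $\epsilon\to0$. Then $\E Z_\infty^2\ge1$, with equality if and only if $m\pto0$. In that case $\E Z_\infty^4=3-2\lim\E p_4$, and $Z_\infty\sim\mathcal N(0,1)$ if also $p_4\pto0$.
\end{lemma}

\begin{proof}
Let $g=\lambda a_3(\Lambda)$. It suffices to consider subsequences along which $(Z,\xi,\zeta,g,p_3,p_4,\dots)$ converges jointly in law. Limits carry the subscript $\infty$, except for $\zeta$. Note that $p_2\to1$, that $|p_k|\le1$ for $k\ge2$, and that $\zeta$ is independent of $Z$ and the $p_k$. Since $\E_xM(\tau)=0$, Lemma~\ref{le:dual} gives
\begin{equation}\label{eq:orth}
\E\big[\tau e^{-l\tau^2}G\,(Z-m_l)\big]=0\qquad\text{for bounded $\mathcal G_l$-measurable }G.
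\end{equation}

\emph{Step 1: a convexity inequality.} Let $\psi\ge0$ be convex, Lipschitz and continuously differentiable. Put
\[
\Psi_l=\psi(m_l)+\psi'(m_l)(Z-m_l),\qquad J(l)=\E\big[\tau e^{-l\tau^2}\psi(m_l)\big].
\]
For $s\ge0$, the variable $m_l$ is $\mathcal G_{l+s}$-measurable. So \eqref{eq:orth} at $l+s$ and convexity give
\[
\E\big[\tau e^{-(l+s)\tau^2}\Psi_l\big]=\E\big[\tau e^{-(l+s)\tau^2}\{\psi(m_l)+\psi'(m_l)(m_{l+s}-m_l)\}\big]\le J(l+s),
\]
with equality at $s=0$.

Let $\omega=c_0\zeta^{-1/2}$, with $c_0$ chosen so that $\E\omega=1$, and let $\Pi(ds)=\frac12c_0s^{-3/2}ds$. Then $\tau=\int_0^\infty(1-e^{-s\tau^2})\,\Pi(ds)$. Hence
\begin{align*}
\E[\psi(m)+\psi'(m)\xi]&=\int_0^\infty\!\!\int_0^\infty\E\big[\tau(1-e^{-s\tau^2})e^{-l\tau^2}\Psi_l\big]\,dl\,\Pi(ds)\\
&\ge\int_0^\infty\!\!\int_0^\infty\{J(l)-J(l+s)\}\,dl\,\Pi(ds)\\
&=\int_0^\infty\!\!\int_0^sJ(l)\,dl\,\Pi(ds)=\int_0^\infty c_0l^{-1/2}J(l)\,dl=\E[\omega\psi(m)].
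\end{align*}
Fubini's theorem applies and $J$ is integrable because, for fixed $\epsilon$, $m_l$ is bounded, $Z=m+\xi$ is integrable and $\tau\ge1$.

\emph{Step 2: the second moment.} By independence, $\E[(\omega-1)\psi(Z)]=0$. So Step 1 can be written as
\[
\E[\psi'(m)\xi]\ge\E\big[(\omega-1)\{\psi(m)-\psi(Z)\}\big].
\]
Both integrands are bounded by $C|\xi|(1+\omega)$, so the inequality passes to the limit by Lemma~\ref{le:bounds}(iii). That lemma also gives $\E\xi_\infty^2=1$.

Suppose that $\E Z_\infty^2<\infty$. Then $m_\infty$ is square integrable, and adding back $\E[(\omega-1)\psi(Z_\infty)]=0$ gives
\[
\E[\psi(m_\infty)+\psi'(m_\infty)\xi_\infty]\ge\E[\omega\psi(m_\infty)].
\]
Take $\psi(t)=t^2-(|t|-K)_+^2$ and let $K\to\infty$. We obtain
\[
\E Z_\infty^2=1+\E[m_\infty^2+2m_\infty\xi_\infty]\ge1+\E[\omega m_\infty^2].
\]
Thus $\E Z_\infty^2\ge1$, and equality forces $m_\infty=0$. Conversely, $m_\infty=0$ gives $Z_\infty=\xi_\infty$. For the rest of the proof assume that $m\pto0$.

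\emph{Step 3: higher moments.} Define polynomials $Q_k$ by the formal identity
\[
\exp\Big\{t\xi+\sum_{j\ge2}(-1)^{j-1}\frac{t^jp_j}{j}\Big\}=\sum_{k\ge0}\frac{t^k}{k!}\,Q_k(\xi,p_2,\dots,p_k).
\]
By Dol\'eans' exponential formula, $\tau^kQ_k(M(\tau)/\tau,p_2,\dots,p_k)/k!$ is the $k$-fold iterated integral of $M$ at time $\tau$. It has $\Pb_x$-mean zero for $k\ge1$. So \eqref{eq:mix} gives $\E[\zeta^{k/2-1}Q_k]=0$. By Lemma~\ref{le:bounds}(iii) and the independence of $\zeta$, the limit $Z_\infty$ has all moments and
\begin{equation}\label{eq:herm}
\E\,Q_k(Z_\infty,1,p_{3,\infty},\dots,p_{k,\infty})=0,\qquad k\ge1 .
\end{equation}
If $p_4\pto0$, then $|p_j|\le p_4^{1/4}\pto0$ for all $j\ge3$. The $Q_k$ then reduce to the Hermite polynomials, so $Z_\infty\sim\mathcal N(0,1)$. In general, \eqref{eq:herm} with $k=4$ reads
\begin{equation}\label{eq:four}
\E Z_\infty^4-3+8\,\E[Z_\infty p_{3,\infty}]-6\,\E p_{4,\infty}=0 .
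\end{equation}

\emph{Step 4: the cross term.} The covariation of $M$ with the martingale $P_3(u)-a_3(x)u$ is $P_4$. Hence
\[
\E_x[M(\tau)P_3(\tau)]=\E_xP_4(\tau)+a_3(x)\E_x[\tau M(\tau)].
\]
Multiplying by $l$ and using \eqref{eq:mix}, we get $\E[\zeta\xi p_3]=\E[\zeta p_4]+\E[g\xi]$. By Lemma~\ref{le:bounds}, in the limit
\begin{equation}\label{eq:cross}
\E[Z_\infty p_{3,\infty}]=\E p_{4,\infty}+\E[g_\infty Z_\infty].
\end{equation}
Let $\chi$ be bounded and continuous, and let $s\ge1$. Apply \eqref{eq:orth} at $sl$ with $G=\chi(la_3(\Lambda_l))$, and integrate against $l^{-1/2}dl$. This gives
\[
\E\big[\zeta^{-1/2}e^{-(s-1)\zeta}\chi(g)(Z-m_{s\lambda})\big]=0 .
\]
Under the probability $se^{-(s-1)\zeta}d\Pb$, the vector $(Z,m_{s\lambda},s\zeta)$ has the law of $(Z,m,\zeta)$ under $\Pb$. Under that probability, therefore, $m_{s\lambda}\pto0$ and $\zeta^{-1/2}|Z-m_{s\lambda}|$ is uniformly integrable. It follows that
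\[
\E\big[\zeta^{-1/2}e^{-(s-1)\zeta}\chi(g_\infty)Z_\infty\big]=0\qquad\text{for all }s\ge1.
\]
Uniqueness of Laplace transforms gives $\E[\chi(g_\infty)Z_\infty\mid\zeta]=0$. Letting $\chi$ tend to the identity, $\E[g_\infty Z_\infty]=0$. Now \eqref{eq:four} and \eqref{eq:cross} give $\E Z_\infty^4=3-2\E p_{4,\infty}$.
\end{proof}

\subsection{The Law of the Tilt}

The function $\Phi$ is increasing and concave, and
\begin{equation}\label{eq:slope}
\frac{d\log D}{d\log x}=\frac12-\theta(x)\in\Big[-\frac12,\frac12\Big].
\end{equation}
For fixed $x\in(0,1]$ we have $H(x)\to0$ as $\epsilon\to0$. Given $A\ge2$, call $x$ \emph{exceptional} if $D(x)>A$ and $D(x')<0.99D(x)$ for some $x'\in[x/2,D(x)^6x]$.

\begin{lemma}\label{le:exc}
For $0<x_0<1$, the integral of $r$ over the exceptional points of $[x_0,1]$ is at most $\eta(A)\{1+H(x_0)\}$. Here $\eta$ is a universal function with $\eta(A)\to0$ as $A\to\infty$.
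\end{lemma}

\begin{proof}
Measure lengths in the variable $\log x$. Consider the exceptional points with $j\le D<j+1$. By \eqref{eq:slope}, each has within distance $7\log(j+1)$ an interval of length $0.02$ on which $D\le d_j:=0.995(j+1)$. The set $\{D\le d_j\}\cap[x_0,1]$ has length at most $H(x_0)e^{d_j^2/4}$. Cut $[x_0,1]$ into pieces of length $7\log(j+1)$, and count the two pieces at each end separately. The exceptional points considered then have total length at most
\[
C\log(j+1)\{1+H(x_0)e^{d_j^2/4}\}.
\]
Multiply by $(j+2)e^{-j^2/4}$ and sum over $j\ge\lfloor A\rfloor$.
\end{proof}

\begin{lemma}\label{le:law}
We have $\Lambda\pto0$. For Borel sets $\mathcal B_\epsilon\subset(0,1]$, $\ \Pb(\Lambda\in\mathcal B_\epsilon)\to0$ if and only if $\int_{\mathcal B_\epsilon}re^{-H}\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: representation.} Under $\Pb^0$, the passage times $\varsigma(t)=\inf\{s:B_s\ge t\}$ form a left-continuous subordinator with $\E^0e^{-s\varsigma(t)}=e^{-t\sqrt s}$. Let $\mathsf X(x)=x-\varsigma(\Phi(x))$, and let $\overline{\mathsf X}$ be its running maximum. Since $\Phi$ is increasing, $\Lambda_l=\inf\{x:\mathsf X(x)\ge l\}$. This is left-continuous in $l$.

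Let $\zeta'$ be an independent standard exponential variable, and put $l^*=\overline{\mathsf X}(\zeta')$. For $l'\ge l$ and bounded $\mathcal G_l$-measurable $G$, Lemma~\ref{le:dual} gives
\[
\E[G;\lambda\ge l']=\E^0[Ge^{-\Lambda_{l'}}]=\E^0[G;l^*\ge l'].
\]
Round $\lambda$ and $l^*$ down to a grid and let the mesh tend to zero. It follows that $(\lambda,\Lambda)$ has the law of $(l^*,\Lambda_{l^*})$, which is the maximum of $\mathsf X$ on $[0,\zeta']$ together with its first location. In particular, for fixed $x>0$,
\[
\Pb(\Lambda>x)\le\Pb^0\{\varsigma(\Phi(x))\le\zeta'\}=e^{-\Phi(x)}\to0 .
\]

Write $F(x)=\Pb(\Lambda\le x)$, and abbreviate $\Phi=\Phi(x)$ and $D=D(x)$. The increments of $\mathsf X$ after $x$ are built from $\Phi(x+\cdot)-\Phi(x)$, the Laplace exponent of $P_2$ under $\Pb_x$. The representation did not use $\E Y=0$, so it applies under $\Pb_x$ as well. With $\Delta=\overline{\mathsf X}(x)-\mathsf X(x)$, it gives
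\[
1-F(x)=e^{-x}\,\E^0\E_xe^{-\Delta\tau^2}.
\]
Now $\varsigma(\Phi)-x\le\Delta\le\varsigma(\Phi)$, and $\Pb^0\{\varsigma(\Phi)\ge s\}\ge c\min(1,\Phi/\sqrt s)$. Taking $s=x+\tau^{-2}$ for the lower bound, we obtain for $x\le1$
\begin{equation}\label{eq:F}
c\{x+\E_x\min(1,D,\Phi\tau)\}\le F(x)\le x+\E_x\min(1,\Phi\tau).
\end{equation}

The process $\mathsf X$ has unit drift and otherwise moves by downward jumps, so $d\overline{\mathsf X}=1\{\mathsf X=\overline{\mathsf X}\}dx$. By \eqref{eq:mix}, $\Lambda$ has density
\[
f(x)=\ell(x)\,e^{-x}\,\E_x\tau^2,\qquad\text{where }\ell(x)=\Pb^0\{\mathsf X(x)=\overline{\mathsf X}(x)\}.
\]
Reversing the increments of $\varsigma$,
\begin{equation}\label{eq:ladder}
\ell(x)=\Pb^0\Big\{\max_{[0,s]}B\ge\Phi(x)-\Phi(x-s)\text{ for all }s\le x\Big\}.
\end{equation}

\emph{Step 2: upper bound.} Taking $s=x$ in \eqref{eq:ladder} gives $\ell(x)\le Ce^{-D^2/4}/(1+D)$. Put $v=\Phi/x$, so that $v\ge a_2(x)$. Wald's identity gives $\E_x\tau^2\le1+v\E_x\tau$. Since $\tau\le\tau\wedge v+\tau^2/(2v)$,
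\[
\E_x\tau^2\le2+2x^{-1}\E_x\min(\Phi\tau,D^2)\le Cx^{-1}(1+D)^2F(x),
\]
where the last step uses \eqref{eq:F}. Hence on $(0,1]$,
\begin{equation}\label{eq:upper}
f\le CrF,\qquad\text{and so}\qquad F\ge F(1)e^{-CH}\ge ce^{-CH}.
\end{equation}

\emph{Step 3: lower bound.} Fix $\delta\in(0,1)$. We show that for all $A\ge A_0(\delta)$,
\begin{equation}\label{eq:lower}
f(x)\ge c_{\delta,A}\,r(x)\qquad\text{if $x\le\delta/4$, $F(x)\ge\delta$ and $x$ is not exceptional.}
\end{equation}
After Brownian scaling to the time interval $[0,1]$, the curve in \eqref{eq:ladder} is convex and runs from $0$ to $D$.

Suppose first that $D\le A$. The curve lies below $As$, and $s^{-1}\max_{[0,s]}B\to\infty$ as $s\to0$. So $\ell(x)\ge c_A$. Also \eqref{eq:F} gives $\E_x\tau\ge3\delta/(4\Phi)$, whence $\E_x\tau^2\ge c\delta^2/(A^2x)$. This proves \eqref{eq:lower} in this case.

Suppose now that $D>A$. Since $x$ is not exceptional, $\Phi(x/2)\ge0.7\Phi(x)$. The scaled curve therefore lies below $Ds-0.4D\min(s,1-s)$. Put $s_0=D^{-2}$. The event in \eqref{eq:ladder} occurs if the following three independent events do.
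\begin{itemize}
\item $\max_{[0,s]}B\ge Ds$ for all $s\le s_0$, and $B_{s_0}\ge4/D$. By scaling, this has a fixed positive probability.
\item $B_1-B_{s_0}\ge D(1-s_0)$. This has probability at least $ce^{-D^2/4}/D$.
\item The bridge of $B$ over $[s_0,1]$ stays above the lines $-3/D-0.4D(s-s_0)$ and $-3/D-0.4D(1-s)$. It crosses each with probability at most $e^{-1.2}<1/3$.
\end{itemize}
Hence $\ell(x)\ge ce^{-D^2/4}/D$.

Again because $x$ is not exceptional, $\Phi(x+s)-\Phi(x)\ge0.4D\sqrt s$ for $x\le s\le(D^6-1)x$. For $1/(D\Phi)\le u\le v/20$, the choice $\sqrt s=D/(20u)$ lies in this range. It gives
\[
\Pb_x(u\le\tau\le2u)\le\Pb_x\{P_2(u)\le4u^2\}\le\exp(4su^2-0.4uD\sqrt s)=e^{-D^2/100}.
\]
Summing over dyadic $u$ and using \eqref{eq:F},
\[
\delta\le\delta/4+1/D+C(\log D)e^{-D^2/100}+\Pb_x(\tau>v/20).
\]
For large $A$ this forces $\E_x\tau^2\ge c\delta v^2=c\delta D^2/x$, and \eqref{eq:lower} follows.

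\emph{Step 4: conclusion.} Let $F(x_\delta)=\delta$. By \eqref{eq:lower} and Lemma~\ref{le:exc},
\[
H(x_\delta)\le H(\delta/4)+c_{\delta,A}^{-1}+\eta(A)\{1+H(x_\delta)\}.
\]
Taking $A$ large shows that $H(x_\delta)\le C_\delta$ for small $\epsilon$. Then \eqref{eq:upper} gives
\[
\Pb(\Lambda\in\mathcal B_\epsilon)\le\delta+Ce^{C_\delta}\int_{\mathcal B_\epsilon}re^{-H},
\]
which proves one implication. For the other, fix $K$. By \eqref{eq:upper}, $F\ge\delta:=ce^{-CK}$ on $\{H\le K\}$. Thus
\[
\int_{\mathcal B_\epsilon}re^{-H}\le e^{-K}+H(\delta/4)+\eta(A)(1+K)+c_{\delta,A}^{-1}\,\Pb(\Lambda\in\mathcal B_\epsilon).
\]
Let $\epsilon\to0$, then $A\to\infty$, and then $K\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Wald's identity gives $\E_xP_4(\tau)=a_4(x)\E_x\tau$. Multiplying by $l$ and using \eqref{eq:mix},
\[
\E p_4=\E[\zeta p_4]=\E\big[\zeta^{-1/2}\lambda^{3/2}a_4(\Lambda)\big].
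\]
By Lemma~\ref{le:bounds}(i) and (ii), $p_4\pto0$ if and only if $\Lambda^{3/2}a_4(\Lambda)/\{1+D(\Lambda)\}^3\pto0$. Applying Lemma~\ref{le:law} to the sets $\{\beta_\epsilon>\delta\}$, we conclude that
\begin{equation}\label{eq:equiv}
I(\epsilon)\to0\quad\Longleftrightarrow\quad m\pto0\ \text{ and }\ p_4\pto0 .
\end{equation}

Assume (d). Then $Z=m+\xi$ is tight, and Lemma~\ref{le:mom} shows that all its limits are $\mathcal N(0,1)$. Lemma~\ref{le:transfer}(ii) gives (c). By Lemma~\ref{le:form}, (c) implies (b), and (b) implies (a).

Assume (a). By Lemmas~\ref{le:form} and~\ref{le:transfer}(i), $\liminf\Pb(|Z|\le z+\delta)\ge1-\alpha$ for all $\alpha$ and all $\delta>0$. So $Z$ is tight, and for every subsequential limit, $|Z_\infty|$ is stochastically at most $|\mathcal N(0,1)|$. Since $\E Z_\infty^2\ge1$ by Lemma~\ref{le:mom}, these two laws are equal. Thus $\E Z_\infty^2=1$ and $\E Z_\infty^4=3$. Lemma~\ref{le:mom} now gives $m\pto0$ and $p_4\pto0$, and \eqref{eq:equiv} gives (d). \qed

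\subsection{Proof of Theorem~\ref{th:class}}

Up to universal factors, $\phi(x)$ equals $\E\min(1,xY^2)$, and $\theta(x)\phi(x)$ equals $\E\min(1,x^2Y^4)$. In particular, $\theta$ changes by at most a constant factor on $[x/2,x]$, and $x^2b_4\le C\theta\phi$.

Write $\mathsf U(y)=\E[Y^2;|Y|\le y]$. By \citet[Lemma~1]{csw}, $Y\in\mathrm{DAN}$ is equivalent to $y^2\Pb(|Y|>y)=o(\mathsf U(y))$, and it implies
\[
y\,\E[|Y|;|Y|>y]=o(\mathsf U(y)),\qquad\E[|Y|^3;|Y|\le y]=o(y\,\mathsf U(y)).
\]
It follows that $Y\in\mathrm{DAN}$ if and only if $\theta(x)\to0$ as $x\to0$. In that case also $|b_1(x)|\le\E[|Y|\min(1,xY^2)]=o(\phi(x)/\sqrt x)$.

\medskip
\emph{Part (i).} By these facts, $\beta_\epsilon(x)/D_\epsilon(x)\to0$ as $x\to0$, uniformly in $\epsilon$. Take $x_0$ so small that $\theta\le1/4$ on $(0,x_0]$. By \eqref{eq:slope},
\[
I(\epsilon)\le H(x_0)+4\sup_{x\le x_0}\frac{\beta(x)}{D(x)}\int_0^\infty(1+t)e^{-t^2/4}dt .
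\]
Let $\epsilon\to0$ and then $x_0\to0$.

\medskip
\emph{Part (ii), when $\limsup\theta<1/2$.} Suppose that $I(\epsilon)\to0$. Let $x_j\to0$, and choose $\epsilon_j$ with $D_{\epsilon_j}(x_j)=1$, so that $\epsilon_j\to0$. By \eqref{eq:slope}, $D$ grows at least as a fixed power of $x$ near zero. Hence $H(x_j/K)$ stays bounded for each $K>1$. On $[x_j/K,x_j]$, the function $xr(x)$ is bounded below, $D\le1$, and $x^{3/2}b_4(x)/\epsilon_j\le C$. So $I(\epsilon_j)\to0$ implies
\[
\phi'(x_j/K)-\phi'(x_j)=\int_{x_j/K}^{x_j}b_4=o(\phi(x_j)/x_j).
\]
By concavity, and since $D$ is increasing near zero,
\[
\phi(x_j)\le\phi(x_j/K)+x_j\phi'(x_j/K)\le\{K^{-1/2}+o(1)\}\phi(x_j)+x_j\phi'(x_j).
\]
Thus $\limsup\theta(x_j)\le K^{-1/2}$ for every $K$, and $Y\in\mathrm{DAN}$.

\medskip
\emph{Part (ii), when $Y$ is unbalanced.} The function $g_x(y)=y(1-e^{-xy^2})$ is odd and increasing, and $-b_1(x)=\E g_x(Y)$. Dominated convergence gives $\E g_x(Y_0)=o(\sqrt x)$. Hence $|b_1(x)|\ge c\,\E g_x(|Y|)-o(\sqrt x)$. Since $\phi(x)\ge cx$ on $(0,1]$, it follows that
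\begin{equation}\label{eq:unb}
\beta_\epsilon(x)\ge D_\epsilon(x)\{c\,\theta(x)-o(1)\}\qquad\text{as }x\to0,\text{ uniformly in }\epsilon.
\end{equation}

Suppose that $I(\epsilon)\to0$, but that $\limsup\theta>\theta_0$ for some $\theta_0\in(0,1/4)$. Let $x_\epsilon$ be the largest $x\le1$ with $D(x)=1$. By \eqref{eq:slope}, $D\ge1/2$ on $[x_\epsilon/2,1]$ and $H(x_\epsilon/2)\ge c$. So the set $\{D\ge1/2,\ H\le1\}$ has mass at least $c$ under $re^{-H}$. Fix $A$ large. By Lemma~\ref{le:exc}, this set contains a point $x'$ that is not exceptional and satisfies $x'\to0$ and $\beta(x')\to0$.

By \eqref{eq:unb}, $\theta(x')\to0$, and therefore $D(x'/2)/D(x')\to2^{-1/2}$. As $x'$ is not exceptional, $D(x')\le A$. Let $x''$ be the largest $x<x'$ with $\theta(x)=\theta_0$. Then $D$ is increasing on $[x'',x']$, so there is $\epsilon'\le\epsilon$ with $D_{\epsilon'}(x'')=A$.

We have $r_{\epsilon'}\le2r_\epsilon$ everywhere, and $D_{\epsilon'}(x)\ge A(x/x'')^{1/4}$ on $[x'',x']$. Hence $H_{\epsilon'}(x''/2)\le C$. On $[x''/2,x'']$, both $xr_{\epsilon'}(x)$ and $\beta_{\epsilon'}(x)$ are bounded below, the latter by \eqref{eq:unb}. So $I(\epsilon')\ge c$ while $\epsilon'\to0$, a contradiction.

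\medskip
\emph{Part (iii).} In neither case is $\mathsf U$ slowly varying. By symmetry $b_1=0$, so
\[
\beta=\frac{x^2b_4}{\phi}\cdot\frac{D}{(1+D)^3}.
\]
Fix $\delta>0$. On $\{\beta\ge\delta\}$ we have $D\le C_\delta$ and $x^2b_4/\phi\ge\delta$. The first bound implies that $x\to0$ uniformly on this set as $\epsilon\to0$. We show that for each $K$ and all small $\epsilon$, every $x$ in the set satisfies $D\le C'_\delta$ on $[x,Kx]$, with $C'_\delta$ independent of $K$. Then $H(x)\ge c_\delta\log K$, so the mass of $\{\beta\ge\delta\}$ under $re^{-H}$ tends to zero, and $I(\epsilon)\to0$.

In the first case $\phi(x)/\sqrt x$ is slowly varying at zero, and the claim follows. In the second case, $x^2b_4/\phi\ge\delta$ forces $xy_k^2\in[1/C_\delta,C_\delta]$ for some $k$. Put $q_k=\Pb(|Y|=y_k)$. Then $\phi(x)\ge c_\delta q_k$, while
\[
\phi(Kx)\le\sum_{j\ge k}q_j+Kx\sum_{j<k}y_j^2q_j=\{1+o(1)\}q_k\qquad\text{as }k\to\infty .
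\]
This proves the claim. \qed

\end{document}
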